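\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large \bf Condorcet cycles in LiNGAM: When causal orders\\of subsets of variables cannot be merged}\\
\vspace{8mm}
\begin{quote}
{\small {\bf Abstract:} Several causal discovery methods fit linear non-Gaussian acyclic models (LiNGAMs) to subsets of the variables and merge the resulting orders. We show that these orders can form cycles even when every local model holds exactly. For every nonsingular correlation matrix without zero entries and every assignment of directions to the pairs, some distribution with that correlation matrix makes each pair an identifiable LiNGAM in the assigned direction. Long cycles also exist with Laplace or logistic noise and any correlation strictly between zero and one. We then determine which tails can occur on a cycle of pairwise directions. Up to constant factors in the exponent, they are exactly the Weibull-like tails, so no bounded, Student or log-normal variable lies on such a cycle. Finally, suppose that the moments of some order $a$ are finite, while every nonzero linear combination of the variables has an infinite moment of order $2a$. Then all faithful LiNGAMs on subsets of any size fit one order, with no model assumed for the whole system.}
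\end{quote}
\vspace{5mm}
\end{center}

\section{Introduction}
\label{se:intro}

Non-Gaussianity gives a linear relation a direction. If $x_j=bx_i+e$, where $b\neq0$ and $x_i,e$ are independent and non-Gaussian, then no such equation holds with $i$ and $j$ exchanged. This fact underlies the LiNGAM model \cite{SHHK06} and the pairwise measures of causal direction \cite{HS13}.

A system with hidden confounders rarely follows a LiNGAM as a whole, but some of its subsets may. Kawahara, Bollen, Shimizu and Washio \cite{KBSW10} introduced the GroupLiNGAM model, which allows arbitrary dependence inside ordered blocks. For large graphs, they proposed to order many small subsets by testing regression residuals for independence, and to merge the results. Later methods also assemble their output from subsets \cite{EH10,TSHW14,MS20,CH24}. When the merged relation contains a cycle, this is attributed to estimation error \cite{KBSW10,CH24}.

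However, it is not evident that exact orders of different subsets must agree. The available guarantees start from a structural model of the whole system \cite{TSHW14,SGKZ20,WD23,OHP26}, which tests on subsets do not verify. Does the existence of a joint distribution force the local orders to be acyclic? If it does not, which property of the data does?

In this paper, we show that the answer to the first question is negative and that the second is governed by the tails. We give three constructions.
\begin{itemize}
\item Every tournament is the pattern of exact pairwise LiNGAM directions of some nearly Gaussian distribution. The correlation matrix can be any nonsingular one without zero entries (Theorem~\ref{th:corr}).
\item Arbitrary acyclic coefficient matrices with small entries can be prescribed on subsets of any size, provided that any two subsets share at most one variable (Theorem~\ref{th:subsets}).
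\item For every $0<|b|<1$ and every noise density in a class that includes the Laplace and logistic densities, all sufficiently long cycles occur with exactly this coefficient and this noise (Theorem~\ref{th:long}).
\end{itemize}
In the other direction, a variable on a cycle of pairwise directions must have a Weibull-like tail (Theorem~\ref{th:tail}). Every such tail occurs, up to constant factors in the exponent, so this condition is exact (Corollary~\ref{co:iff}). For subsets of any size we give a sufficient condition: if the tails are comparably heavy in all directions, then all faithful LiNGAMs on subsets fit one order (Theorem~\ref{th:heavy} and Corollary~\ref{co:merge}).

The closest earlier work that we know is that of Faller et al.\ \cite{FVMLJ24}. They use disagreement between subsets to falsify the output of a discovery algorithm, and show that disagreement can occur for the FCI and RCD algorithms. Mazaheri et al.\ \cite{MJCB23} find a Condorcet paradox of another kind, among treatment comparisons made with different outcome labels omitted. Gnecco et al.\ \cite{GMPE21} use heavy tails to order variables within an assumed linear model. We know of no earlier example of a cycle of exact LiNGAM directions. Theorem~\ref{th:corr} is an analogue of McGarvey's theorem that majority voting produces every tournament \cite{McG53}.

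Our constructions solve instances of the marginal problem. In that problem, agreement on overlaps gives a signed joint measure but in general no positive one \cite{Vor62,Kel64}, and most of our work goes into positivity. We also borrow two classical devices: random series as solutions of distributional fixed point equations \cite{Loe45}, and the squaring of tail probabilities used in the theory of independent statistics \cite{KLR73}.

Sect.~\ref{se:model} gives the definitions and an example. Sect.~\ref{se:construct} constructs cycles, and Sect.~\ref{se:exclude} gives conditions that exclude them. Sect.~\ref{se:apply} applies the results to the merging of orders in large graphs, and Sect.~\ref{se:conclusion} concludes.

\section{Marginal LiNGAM models}
\label{se:model}

Let $\bx$ be a random vector indexed by $V=\{1,\ldots,p\}$. We always assume that $\bx$ is {\em full}, {\em i.e.}, not concentrated on an affine hyperplane. No moments are assumed unless stated. Constants count as Gaussian, and $|\cdot|$ is the maximum norm. The letters $c,C$ denote positive constants that may change from line to line. We write $g\asymp h$ if $cg(t)\leq h(t)\leq Cg(t)$ for all large $t$.

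\begin{definition}[loop and arrow]
For disjoint nonempty $S,R\subset V$, write $S\Rightarrow R$ with coefficient matrix $B$ if $\bx_R-B\bx_S$ is independent of $\bx_S$. A {\em loop} is a sequence $S_1\Rightarrow\cdots\Rightarrow S_m\Rightarrow S_1$ with coefficient matrices $B_1,\ldots,B_m$. Its {\em gain} is $\Gamma=B_m\cdots B_1$. There is an {\em arrow} $i\to j$ if $\{i\}\Rightarrow\{j\}$ with a coefficient $b\neq0$, and both $x_i$ and $x_j-bx_i$ are non-Gaussian.
\end{definition}

With finite variances, $B$ is the least-squares coefficient matrix. Then $S\Rightarrow R$ is the criterion by which \cite{KBSW10} declares $S$ exogenous in $S\cup R$.

\begin{definition}[marginal LiNGAM]
A subset $T\subseteq V$ carries a {\em marginal LiNGAM} if $\bx_T=B\bx_T+\be$, where the graph of $B$ is acyclic and the components of $\be$ are independent and non-Gaussian. Let $A=(I-B)^{-1}$ be the matrix of total effects. The model is {\em faithful} if $A_{ji}\neq0$ whenever $i$ is an ancestor of $j$.
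\end{definition}

We use three classical facts \cite{KLR73,EK04}.
\begin{enumerate}
\item[(F1)] (Cram\'er) If a sum of two independent variables is Gaussian, then both are.
\item[(F2)] (Darmois--Skitovich) If two linear forms in finitely many independent variables are independent, then every variable that enters both is Gaussian.
\item[(F3)] Let $\boldsymbol{s}$ and $\boldsymbol{s}'$ each have finitely many independent non-Gaussian components. If $M\boldsymbol{s}$ and $M'\boldsymbol{s}'$ have the same law, then every nonzero column of $M$ is a multiple of a column of $M'$.
\end{enumerate}
By (F2), an arrow $i\to j$ rules out $\{j\}\Rightarrow\{i\}$. Thus its direction is identifiable from the law of the pair.

\begin{definition}[Weibull-like tail]
A random vector $y$ has a {\em Weibull-like tail} if $F(t)=P(|y|>t)$ is positive for all $t$ and there are $\lambda>1$ and $L<\infty$ such that
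\begin{equation}
\label{eq:weibull}
F(t)^L\leq F(\lambda t)\leq F(t)^2\qquad\text{for all large }t.
\end{equation}
\end{definition}

This holds if $-\log F(t)\asymp t^\alpha$ for some $\alpha>0$. It implies that $y$ is unbounded and has all moments, and it fails for the log-normal law.

The two inequalities may be checked with different values of $\lambda$, because the left one, once true for some $\lambda>1$, is true for every $\lambda$ with a suitable $L$. Iterating them shows that \eqref{eq:weibull} passes from $F$ to another tail function $F'$ in two cases. The first is $-\log F\asymp-\log F'$. The second is that $F$ and $F'$ are {\em comparable}, meaning that $F(Ct)\leq CF'(t)$ and $F'(Ct)\leq CF(t)$ for large $t$.

As an example, fix a density $f$ with finite variance and a number $0<|b|<1$. We ask for three variables with
\begin{equation}
\label{eq:example}
x_2=bx_1+e_1,\qquad x_3=bx_2+e_2,\qquad x_1=bx_3+e_3,
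\end{equation}
where each $e_k$ has density $f$ and is independent of $x_k$. This differs from the usual feedback model, in which the $e_k$ are mutually independent and $e_k$ is correlated with $x_k$. Here each pair, taken alone, looks like an unconfounded cause and its effect.

The three bivariate laws agree on their overlaps if each $x_k$ is given the law of $\sum_{n\geq0}b^n\xi_n$, with independent $\xi_n$ of density $f$. The only question is whether they come from one trivariate law. For Laplace noise and small $|b|$ they do (Theorem~\ref{th:long}). For uniform or Student noise they do not, however small $|b|$ is (Theorem~\ref{th:tail}).

\section{Construction of cycles}
\label{se:construct}

Each construction first chooses local models that agree on every shared variable, and then joins them into one positive density. For a function $q$ on $\R^V$, we denote its marginal on $T$ by $q_T$.

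\subsection{Arbitrary correlations}

Let $p\geq3$, let $\Sigma$ be positive definite, and let $\gamma$ be the density of $N(0,\Sigma)$.

\begin{lemma}
\label{le:gauss}
For each $T\subset V$ with one or two elements, let $\mu_T=\gamma_Te^{\ell_T}$ be a probability density, where $\ell_T$ is $\varepsilon$-Lipschitz. Assume that $\mu_i$ and $\mu_j$ are the marginals of $\mu_{ij}$. If $\varepsilon\leq\varepsilon_0(\Sigma)$, then some positive density on $\R^V$ has all the $\mu_T$ as marginals.
\end{lemma}
\begin{proof}
All constants depend only on $\Sigma$.

{\em Step 1: an approximate solution.} Let $T\subseteq U$, and let $\ell$ be an $O(\varepsilon)$-Lipschitz function on $\R^U$. Under $\gamma$, the difference $\bx_U-\E[\bx_U\mid\bx_T]$ is Gaussian and independent of $\bx_T$. Hence, uniformly in $\bx_T$,
\begin{equation}
\label{eq:cond}
\log\E_\gamma[e^{\ell(\bx_U)}\mid\bx_T]=\ell(\Sigma_{U,T}\Sigma_T^{-1}\bx_T)+O(\varepsilon).
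\end{equation}
Put $\lambda_T(y_T)=\ell_T(\Sigma_Ty_T)$. By \eqref{eq:cond}, $\lambda_{ij}(y_i,0)=\lambda_i(y_i)+O(\varepsilon)$. The same formula with empty conditioning set gives $\lambda_T(0)=O(\varepsilon)$. Define
\[
\ell(\Sigma y)=\sum_{i<j}\lambda_{ij}(y_i,y_j)-(p-2)\sum_i\lambda_i(y_i).
\]
This function is $O(\varepsilon)$-Lipschitz. If $y$ is supported on a set $T$ with $|T|\leq2$, then $\ell(\Sigma y)=\lambda_T(y_T)+O(\varepsilon)$.

Let $q$ be the probability density proportional to $\gamma e^\ell$, and let $M_T=\Sigma_{V\setminus T,T}\Sigma_T^{-1}$. The conditional mean $\Sigma_{V,T}\Sigma_T^{-1}x_T$ has the form $\Sigma y$ with $y$ supported on $T$. So \eqref{eq:cond} and the Lipschitz property give
\begin{equation}
\label{eq:approx}
q_T=\mu_Te^{O(\varepsilon)},\qquad
q(x)\geq c\,\mu_T(x_T)\quad\text{if }|x_{V\setminus T}-M_Tx_T|\leq1.
\end{equation}

{\em Step 2: changing one marginal.} Let $\sigma$ be continuous on $\R^T$, with $|\sigma|\leq C\varepsilon\mu_T$ and $\int\sigma\,dx_i=0$ for each $i\in T$. We construct a continuous $\tilde\sigma$ on $\R^V$ such that
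\begin{equation}
\label{eq:lift}
\tilde\sigma_T=\sigma,\qquad \int\tilde\sigma\,dx_i=0\quad(i\in T),\qquad|\tilde\sigma|\leq C\varepsilon q.
\end{equation}
For $J\subseteq T$, let $H_J(x_T)$ be the integral of $\sigma(x_T+u)$ over the negative orthant of $\R^J$, with $H_\emptyset=\sigma$. Since the line integrals of $\sigma$ vanish, any other orthant of $\R^J$ gives $\pm H_J$. Choose one on which $u^\top\Sigma_T^{-1}x_T\geq0$. On it,
\[
\mu_T(x_T+u)\leq\mu_T(x_T)\exp\bigl(-u^\top\Sigma_T^{-1}u/2+\varepsilon|u|\bigr).
\]
Therefore $|H_J|\leq C\varepsilon\mu_T$.

Take a smooth probability density $\rho$ supported in the unit ball of $\R^{V\setminus T}$. Put $\kappa(x)=\rho(x_{V\setminus T}-M_Tx_T)$ and
\[
\tilde\sigma=\sum_{J\subseteq T}H_J\,\partial_J\kappa,\qquad\text{where }\partial_J=\prod_{j\in J}\frac{\partial}{\partial x_j}.
\]
Integration over $x_{V\setminus T}$ leaves only the term $J=\emptyset$, which gives $\sigma$. For $i\in T\setminus J$, the terms $J$ and $J\cup\{i\}$ add up to $\partial_i(H_{J\cup\{i\}}\partial_J\kappa)$, whose integral over $x_i$ is zero. The bound in \eqref{eq:lift} follows from \eqref{eq:approx}.

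{\em Step 3: correction.} Apply Step~2 to each $\sigma_i=\mu_i-q_i$, and put $q'=q+\sum_i\tilde\sigma_i$. Then $q'=q(1+O(\varepsilon))$, and $q'$ has the univariate marginals $\mu_i$. Hence Step~2 applies to each $\sigma_{ij}=\mu_{ij}-q'_{ij}$. By \eqref{eq:lift}, the function $q'+\sum_{i<j}\tilde\sigma_{ij}$ has the marginals $\mu_{ij}$. It equals $q(1+O(\varepsilon))$, so it is positive for small $\varepsilon$.
\end{proof}

\begin{theorem}
\label{th:corr}
Let $p\geq3$, and let $\Sigma$ be a positive definite correlation matrix without zero entries. Choose a direction for every pair of elements of $V$. Then there is a random vector with a positive density, sub-Gaussian tails and correlation matrix $\Sigma$ whose arrows are exactly the chosen ones.
\end{theorem}
\begin{proof}
Let the $\xi_n$ be independent, with density proportional to $\exp(-y^2/2+\varepsilon\cos y)$. Let $(c_n)$ be absolutely summable, with $\tau^2=\sum c_n^2>0$. We claim that the density of $\sum c_n\xi_n$, divided by that of $N(0,\tau^2)$, has a logarithm with Lipschitz constant at most $\varepsilon\sum|c_n|/\tau^2$.

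For a finite sum, this ratio at $y$ is proportional to
\[
\E\exp\Bigl(\varepsilon\sum_n\cos(c_ny/\tau^2+z_n)\Bigr),
\]
where $(z_n)$ is a standard Gaussian vector projected orthogonally to $(c_n)$. This proves the claim for finite sums. The logarithms for the partial sums of a series are uniformly Lipschitz, and normalization bounds them at $0$. The claim follows by the Arzel\`a--Ascoli theorem and dominated convergence.

Number the pairs $l=1,\ldots,N$, and let $a_l$ be the entry of $\Sigma$ for pair $l$. For $n\in\{0,1,\ldots\}^N$ put $a^n=\prod_la_l^{n_l}$. Since $|a_l|<1$, we have $\sum_n|a^n|<\infty$. Put $v^2=\sum_n(a^n)^2$, and let $\mu$ and $\nu_l$ be the densities of
\[
v^{-1}\sum_na^n\xi_n\qquad\text{and}\qquad v^{-1}\sum_{n:\,n_l=0}a^n\xi_n .
\]
Both are non-Gaussian by (F1). If pair $l$ is directed from $i$ to $j$, set
\[
\mu_{ij}(x_i,x_j)=\mu(x_i)\,\nu_l(x_j-a_lx_i).
\]
In the first series, the terms with $n_l\geq1$ form a copy of the whole series multiplied by $a_l$. Hence both marginals of $\mu_{ij}$ equal $\mu$, and its correlation is $a_l$. The Gaussian laws associated with $\mu$ and $\nu_l$ in the claim are $N(0,1)$ and $N(0,1-a_l^2)$. So $\log(\mu/\gamma_i)$ and $\log(\mu_{ij}/\gamma_{ij})$ are $O(\varepsilon)$-Lipschitz, and Lemma~\ref{le:gauss} applies for small $\varepsilon$. The Lipschitz bound also makes $\mu$ sub-Gaussian.
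\end{proof}

\subsection{Strongly non-Gaussian noise and larger subsets}

The distribution above is close to a Gaussian one. To remove this feature, we now join local models that are close to independence. Their density ratios are unbounded, so closeness is measured with a weight.

In this subsection, $\mathcal{T}$ is a family of subsets of $V$, each with at least two elements, {\em any two of which share at most one element}.

\begin{lemma}
\label{le:product}
For $i\in V$, let $\mu_i$ be a law on $\R$, and let $\omega_i\geq1$ be a function with $\int e^{\omega_i}d\mu_i\leq K$. For $T\in\mathcal{T}$, let $r_T\cdot\bigotimes_{i\in T}\mu_i$ be a law with marginals $\mu_i$ such that
\[
|\log r_T(x_T)|\leq\varepsilon\max_{i\in T}\omega_i(x_i).
\]
If $\varepsilon\leq\varepsilon_0(p,K)$, then these laws are marginals of one law with a positive density with respect to $\bigotimes_{i\in V}\mu_i$.
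\end{lemma}
\begin{proof}
All integrals and marginals are taken with respect to the $\mu_i$. Assume $p\varepsilon\leq1/4$. Put $M_U=\max_{i\in U}\omega_i(x_i)$, $M_\emptyset=0$ and $M=M_V$. Put $r_U=1$ for $|U|\leq1$.

Let $s_i=\prod_{T\ni i}r_T$. The sets $T\setminus\{i\}$ in this product are disjoint. Hence $s_i$ is a density with marginal $r_T$ on each $T\ni i$, and with marginal $1$ on $\{i\}$. Also, $|\log s_i|\leq p\varepsilon M$. Define $q(x)=s_i(x)$, where $i$ is the smallest index with $\omega_i(x_i)=M$. Then, for every $j$,
\begin{equation}
\label{eq:star}
q\geq e^{-M/4},\qquad|q-s_j|\leq2p\varepsilon Me^{M/4}\leq C\varepsilon e^{M/2}.
\end{equation}

Let $U$ be a singleton or a member of $\mathcal{T}$. Fix $x_U$, and let $i\in U$ be the smallest index attaining $M_U$. We have $q=s_i$ unless $M=\omega_k\geq M_U$ for some $k\notin U$. Thus $D_U=r_U-q_U$ satisfies
\begin{equation}
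\label{eq:defect}
|D_U|\leq C\varepsilon\sum_{k\notin U}\int_{\omega_k\geq M_U}e^{\omega_k/2}d\mu_k\leq C\varepsilon e^{-M_U/2}.
\end{equation}
The same bound holds for $U=\emptyset$, by comparing $q$ with $s_1$.

Let $\rho_i$ be the indicator of $\{\omega_i\leq\log2K\}$, normalized to have integral one. By Markov's inequality, $\rho_i\leq2$. Write $\rho_U=\prod_{i\in U}\rho_i$, and set
\begin{gather*}
D_i^\circ=D_i-D_\emptyset\rho_i,\qquad
D_T^\circ=D_T-D_\emptyset\rho_T-\sum_{i\in T}D_i^\circ\rho_{T\setminus\{i\}},\\
r=q+D_\emptyset\rho_V+\sum_{i\in V}D_i^\circ\rho_{V\setminus\{i\}}+\sum_{T\in\mathcal{T}}D_T^\circ\rho_{V\setminus T}.
\end{gather*}
Each $D_i^\circ$ has integral zero, and each $D_T^\circ$ has zero univariate marginals. So the term of a set $T'\neq T$ contributes nothing to the marginal of $r$ on $T$. That marginal is therefore $q_T+D_T=r_T$.

Finally, $r-q$ is a sum of boundedly many terms $\pm D_U\rho_{V\setminus U}$. Where such a term is nonzero, $M\leq M_U+\log2K$. Hence \eqref{eq:defect} gives $|r-q|\leq C\varepsilon e^{-M/2}$, and \eqref{eq:star} gives $r>0$ for small $\varepsilon$.
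\end{proof}

\begin{definition}[regular density]
Let $W$ be an even continuous function on $\R$, positive away from $0$, such that for some $0<\alpha\leq\beta$,
\begin{equation}
\label{eq:scale}
\theta^\alpha W(y)\leq W(\theta y)\leq\theta^\beta W(y)\qquad(\theta\geq1,\ y\in\R).
\end{equation}
A density $f$ is {\em $W$-regular} if it is continuous, positive and non-Gaussian, and $-\log f(y)/W(y)\to1$ as $|y|\to\infty$.
\end{definition}

Examples are the Laplace and logistic densities, non-Gaussian finite mixtures of Gaussian densities, and the densities proportional to $\exp(-|y|^\alpha)$ with $0<\alpha\neq2$.

Fix a $W$-regular $f$. Let $Y\geq0$ be a random variable with $\E e^{c_0W(Y)}<\infty$ for some $c_0>0$. Denote by $\mathcal{G}(Y)$ the set of densities of sums $\xi+R$, where $\xi$ has density $f$, $R$ is independent of $\xi$, and $P(|R|>t)\leq P(Y>t)$ for all $t$.

\begin{lemma}
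\label{le:regular}
The following hold uniformly over $g\in\mathcal{G}(Y)$.
\begin{enumerate}
\item[(a)] There are $c_1,C_1>0$ with $\int e^{c_1W}g\leq C_1$ and $g\geq e^{-C_1(1+W)}$.
\item[(b)] For every $\eta>0$ there is $\delta\in(0,1)$ such that $|d|\leq\delta|z|$ implies
\[
|\log g(y+d)-\log g(y)|\leq\eta\,(1+W(y)+W(z)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $W(y+z)\leq2^\beta(W(y)+W(z))$ and $ce^{-2W}\leq f\leq Ce^{-3W/4}$. These give the first bound in (a). For the second, restrict the expectation $g(y)=\E f(y-R)$ to $|R|\leq t_0$, where $P(Y\leq t_0)\geq1/2$.

It suffices to prove (b) for small $\eta$, with a constant multiple of $\eta$ on the right. First, the inequality holds with $W$ in place of $\log g$. Indeed, if $|d|\leq\sqrt\delta|y|$, then $W(y+d)$ lies between $(1\pm\sqrt\delta)^\beta W(y)$. Otherwise $|y|$ and $|y+d|$ are at most $2\sqrt\delta|z|$, and both values of $W$ are at most $(2\sqrt\delta)^\alpha W(z)$ for $\delta\leq1/4$.

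Next, $h=\log f+W$ is continuous and is $o(W)$ at infinity, so $|h|\leq C_\eta+\eta W$. By uniform continuity on compact sets, there is $d_0>0$ such that
\[
|h(y+d)-h(y)|\leq\eta\,(1+W(y)+W(y+d))\qquad\text{for }|d|\leq d_0 .
\]
If $|d|>d_0$, then $|z|>d_0/\delta$, and $2C_\eta\leq\eta W(z)$ for small $\delta$. Hence (b) holds for $f$.

Finally, $g(y+d)/g(y)=\E[f(\xi+d)/f(\xi)\mid\xi+R=y]$. By (a),
\[
\E[e^{W(\xi)/2}\mid\xi+R=y]\leq\frac{\sup(fe^{W/2})}{g(y)}\leq e^{C(1+W(y))}.
\]
For $\eta\leq1/2$, Jensen's inequality shows that the conditional expectations of $e^{\pm\eta W(\xi)}$ lie between $e^{-2C\eta(1+W(y))}$ and $e^{2C\eta(1+W(y))}$. Together with (b) for $f$, this gives (b) for $g$.
\end{proof}

\begin{lemma}
\label{le:weak}
There is $b_0=b_0(p,f,Y)>0$ with the following property. Suppose that a LiNGAM is given on each $T\in\mathcal{T}$, with coefficients at most $b_0$ in absolute value and noise densities in $\mathcal{G}(Y)$. If these models agree on the law of every shared variable, then they are marginals of one positive density.
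\end{lemma}
\begin{proof}
We may assume that $\mathcal{T}$ covers $V$. Take $\eta\leq c_1$ and the corresponding $\delta$ from Lemma~\ref{le:regular}. Choose $b_0$ so that the absolute row sums of $B$ and of $A-I$ are at most $\delta$ in every local model.

Fix $T$. Let $g_j$ be the density of $e_j$, let $\mu_j$ be the density of $x_j$, and put $Z=\max_{k\in T}|e_k|$. Then $\E e^{c_1W(Z)}\leq pC_1$ and $|x_j|\leq2Z$. So the weight $\omega_j=1+2^{-\beta}c_1W$ satisfies $\int e^{\omega_j}\mu_j\leq 3pC_1$.

We have $\mu_j(y)=\E g_j(y-d)$, where $d=\sum_{k\neq j}A_{jk}e_k$ and $|d|\leq\delta Z$. By Lemma~\ref{le:regular}(b) and Jensen's inequality,
\[
|\log\mu_j(y)-\log g_j(y)|\leq\eta(1+W(y))+\log\E e^{\eta W(Z)}\leq C\eta\,\omega_j(y).
\]
The same lemma gives
\[
\Bigl|\log g_j\Bigl(x_j-\sum_kb_{jk}x_k\Bigr)-\log g_j(x_j)\Bigr|\leq C\eta\max_{k\in T}\omega_k(x_k).
\]
The density ratio of the model is $r_T=\prod_{j\in T}g_j(x_j-\sum_kb_{jk}x_k)/\mu_j(x_j)$. So Lemma~\ref{le:product} applies when $\eta$ is small.
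\end{proof}

We use the following choice of $Y$. Let the $\xi_u$ be independent with density $f$, indexed by the finite words $u$ over an alphabet of $N$ letters, and let $|u|$ be the length of $u$. For $\Lambda>1$ put $Y_{N,\Lambda}=\sup_{|u|\geq1}\Lambda^{-|u|}|\xi_u|$. When $W(t)\geq1$,
\[
P(Y_{N,\Lambda}>t)\leq C\sum_{n\geq1}N^n\exp\bigl(-\Lambda^{\alpha n}W(t)/2\bigr)\leq Ce^{-W(t)/2}.
\]
By \eqref{eq:scale}, every positive multiple of $Y_{N,\Lambda}$ may therefore serve as $Y$.

\begin{theorem}
\label{th:subsets}
Let $f$ be $W$-regular. There is $b_1=b_1(p,f)>0$ with the following property. Let $\mathcal{T}$ be a family of subsets of $V$, any two of which share at most one element. For each $T\in\mathcal{T}$, choose an acyclic coefficient matrix $B^{(T)}$ with entries at most $b_1$ in absolute value. Then there is a random vector with a positive density such that each $T$ carries a marginal LiNGAM with matrix $B^{(T)}$, and $-\log P(|x_i|>t)\asymp W(t)$ for every $i$.
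\end{theorem}
\begin{proof}
Fix a causal order on each $T$. Use as letters the triples $(T,j,k)$ with $k$ before $j$ in $T$. There are at most $N=\binom p2$ of them. Give the letter $(T,j,k)$ the value $A^{(T)}_{jk}$, and let $a_u$ be the product of the values of the letters of a word $u$. For small $b_1$, all letters have values of modulus at most $1/(4N)$, so
\[
\sum_{|u|\geq1}|a_u\xi_u|\leq Y_{N,2}.
\]
Let $\Omega$ be the set of all words, including the empty one. Along the order of $T$, define
\[
\Omega_{T,j}=\Omega\setminus\bigcup_{k\text{ before }j}(T,j,k)\,\Omega_{T,k},
\]
where the letter is prefixed to each word of $\Omega_{T,k}$. The sets in the union are disjoint, and none contains the empty word.

In the model on $T$, take independent noises $e_j$ with the laws of $\sum_{u\in\Omega_{T,j}}a_u\xi_u$. Their densities belong to $\mathcal{G}(Y_{N,2})$, and they are non-Gaussian by (F1). By construction, $x_j=e_j+\sum_{k\neq j}A^{(T)}_{jk}e_k$ has the law of $\sum_{u\in\Omega}a_u\xi_u$, for all $T$ and $j$. Lemma~\ref{le:weak} now gives the joint density. Variables outside all the sets $T$ are added independently with the same law.

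This common law also lies in $\mathcal{G}(Y_{N,2})$. The tail estimate follows from Lemma~\ref{le:regular}(a), by Markov's inequality on one side and integration over $[t,2t]$ on the other.
\end{proof}

Theorem~\ref{th:corr} uses weak non-Gaussianity, and Theorem~\ref{th:subsets} uses weak coefficients. On a long cycle, neither has to be weak.

\begin{theorem}
\label{th:long}
Let $f$ be $W$-regular and let $0<|b|<1$. For every sufficiently large $m$, there is a random vector $(x_1,\ldots,x_m)$ with a positive density such that, for each $k$ modulo $m$, the residual $x_{k+1}-bx_k$ has density $f$ and is independent of $x_k$. Thus $1\to2\to\cdots\to m\to1$. If $|b|$ is small enough, every $m\geq3$ is possible.
\end{theorem}
\begin{proof}
Consider the stationary autoregression $y_{k+1}=by_k+\xi_k$, with independent $\xi_k$ of density $f$. For $n\geq1$, the pair $(y_0,y_n)$ is a LiNGAM with coefficient $b^n$. Its two noises have the laws of $\sum_{k\geq0}b^k\xi_k$ and $\sum_{0\leq k<n}b^k\xi_k$. Choose $1<\Lambda<1/|b|$. Then both laws lie in $\mathcal{G}(Y)$ for all $n$, where $Y=Y_{1,\Lambda}\sum_{k\geq1}(|b|\Lambda)^k$.

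Write $m=n_1+n_2+n_3$ with $n_l\geq1$ and $|b|^{n_l}\leq b_0(3,f,Y)$. Cut the cycle into three arcs with $n_1$, $n_2$ and $n_3$ edges. By Lemma~\ref{le:weak}, the three endpoints have a joint law under which the ends of arc $l$ are distributed as $(y_0,y_{n_l})$.

Given the endpoints, fill in the arcs independently, using the conditional law of the autoregression given its two ends. Each arc is then distributed as a segment of the autoregression, and every consecutive pair lies in an arc. All densities used are positive.

For $|b|\leq1/4$ we may take $Y=Y_{1,2}$, which does not depend on $b$. This gives the last statement.
\end{proof}

\section{Conditions that exclude cycles}
\label{se:exclude}

\subsection{Tails of the variables on a cycle}

Consider a loop, and write $y_k=\bx_{S_k}$ and $e_k=y_{k+1}-B_ky_k$, with indices modulo $m$. Each $e_k$ is full, because $\bx$ is. Put $\Gamma_k=B_m\cdots B_{k+1}$ and $\Gamma_m=I$. Substitution around the loop gives
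\begin{equation}
\label{eq:loop}
y_1=\Gamma y_1+\sum_{k=1}^m\Gamma_ke_k .
\end{equation}
Multiplying characteristic functions around the loop shows that \eqref{eq:loop} also holds {\em in law} when the $m+1$ terms on the right are replaced by independent copies. We use both forms.

For a symmetric random variable $X$ and $s\geq\log2$, put
\[
Q_X(s)=\sup\{t:P(X\geq t)\geq e^{-s}\}.
\]
This is nonnegative and nondecreasing in $s$, and $Q_{aX}=|a|Q_X$. Moreover, $P(X>Q_X(s))\leq e^{-s}\leq P(X\geq Q_X(s))$. The product rule and the union bound give, respectively,
\begin{align}
\sum_{k=1}^nQ_{X_k}(s)&\leq Q_{X_1+\cdots+X_n}(ns)&&\text{if the $X_k$ are independent,}\label{eq:q1}\\
Q_{X_1+\cdots+X_n}(s)&\leq\sum_{k=1}^nQ_{X_k}(2s)&&\text{if $s>\log n$.}\label{eq:q2}
\end{align}
A bar denotes symmetrization: $\bar\bx=\bx-\bx'$, with $\bx'$ an independent copy of $\bx$. Every loop of $\bx$ is a loop of $\bar\bx$ with the same coefficients.

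\begin{lemma}
\label{le:loop}
For every loop, $I-\Gamma$ is invertible. Moreover, with $L=8(m+1)$, for every vector $u$ and every $s\geq\log2m$,
\begin{equation}
\label{eq:growth}
Q_{u^\top\bar y_1}(Ls)\geq Q_{u^\top\bar y_1}(s)+Q_{u^\top\Gamma_1\bar e_1}(2s).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $u^\top\Gamma=u^\top$. Use \eqref{eq:loop} in law, and cancel the characteristic function of $u^\top y_1$ near the origin. The characteristic function of $u^\top e_m$ then has modulus one near the origin. So $u^\top e_m$ is constant, and $u=0$.

Now put $X=u^\top\bar y_1$, $X'=u^\top(I-\Gamma)\bar y_1$, $X''=u^\top\Gamma\bar y_1$ and $E_k=u^\top\Gamma_k\bar e_k$. The variables $X'$ and $E_1$ are independent, and $X'-E_1=\sum_{k\geq2}E_k$ by \eqref{eq:loop}. Applying \eqref{eq:q2}, \eqref{eq:q1} and \eqref{eq:q2} in turn, we obtain
\begin{align*}
Q_X(s)+Q_{E_1}(2s)&\leq Q_{X''}(2s)+Q_{X'}(2s)+Q_{-E_1}(2s)\\
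&\leq Q_{X''}(2s)+Q_{X'-E_1}(4s)\\
&\leq Q_{X''}(8s)+\sum_{k=1}^mQ_{E_k}(8s).
\end{align*}
By \eqref{eq:loop} in law and \eqref{eq:q1}, the last line is at most $Q_X(Ls)$.
\end{proof}

\begin{theorem}
\label{th:tail}
If all coefficient matrices of a loop are invertible, then every $\bx_{S_k}$ has a Weibull-like tail. In particular, every variable on a directed cycle of arrows has a Weibull-like tail.
\end{theorem}
\begin{proof}
Let $d$ be the common size of the sets $S_k$. Let $F_k$, $F$ and $\bar F$ be the tail functions of $y_k$, of $y=(y_1,\ldots,y_m)$ and of $\bar y$. For large $t$,
\[
F_{k+1}(t)\geq P(|B_ky_k|>2t)\,P(|e_k|\leq t)\geq F_k(Ct)/2 .
\]
Also $F_k\leq F\leq\sum_lF_l$ and $\bar F(2t)\leq2F(t)$, and $F(2t)\leq2\bar F(t)$ for large $t$. So all these functions are comparable, and each inequality in \eqref{eq:weibull} may be proved for any one of them.

{\em The upper bound.} For $z=(z_1,\ldots,z_m)$ put
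\[
\psi(z)=\max_k\min\{|z_k|,\,|z_{k+1}-B_kz_k|\}.
\]
Suppose that $\psi(z)=0$ and $z_k\neq0$ for some $k$. Then $z_{k+1}=B_kz_k\neq0$. Continuing around the loop gives $z_1=\Gamma z_1\neq0$, which contradicts Lemma~\ref{le:loop}. By continuity and homogeneity, $\psi(z)\geq c|z|$. Since $y_k$ and $e_k$ are independent,
\[
F(t)\leq\sum_kP(|y_k|>ct)\,P(|e_k|>ct)\leq mF(t/\lambda)^2
\]
for some $\lambda>1$. Applying this twice gives $mF(\lambda^2t)\leq(mF(t))^4$. Hence $F(\lambda^2t)\leq F(t)^2$ for large $t$.

{\em The lower bound.} Let $\Phi(s)$ be the sum of $Q_X(s)$ over the $md$ coordinates $X$ of $\bar y$, and let $s\geq\log2md$. Apply \eqref{eq:growth} to each coordinate vector $u$, starting the loop at each $k$ in turn, and add the results. We get
\[
\Phi(Ls)\geq\Phi(s)+\sum_EQ_E(2s),
\]
where $E$ runs through the coordinates of invertible linear images of $\bar e_1,\ldots,\bar e_m$.

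Since $I-\Gamma$ is invertible, \eqref{eq:loop} shows that each coordinate of $\bar y$ is a linear combination of these $md$ variables $E$. By \eqref{eq:q2}, $\Phi(s)\leq C\sum_EQ_E(2s)$. Therefore $\Phi(Ls)\geq(1+c)\Phi(s)$. By iteration, $\Phi(L's)\geq9md\,\Phi(s)$ for a constant $L'$.

Take $t>0$ with $\bar F(t)>0$, and define $s$ by $e^{-s}=\bar F(t)/(2md)$. Some coordinate $X$ has $P(X\geq t)\geq e^{-s}$, so $\Phi(s)\geq t$. Then some coordinate has $Q_X(L's)\geq9t$, which gives
\[
\bar F(8t)\geq\bigl(\bar F(t)/(2md)\bigr)^{L'}.
\]
Hence $\bar F$ never vanishes, and $\bar F(8t)\geq\bar F(t)^{2L'}$ for large $t$.
\end{proof}

\begin{corollary}
\label{co:iff}
Let $X$ be a random variable, and put $w(t)=-\log P(|X|>t)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $X$ has a Weibull-like tail.
\item[(ii)] Some random vector has a directed cycle of arrows through a variable $x_i$ with $-\log P(|x_i|>t)\asymp w(t)$.
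\item[(iii)] Every finite tournament is the set of arrows of a random vector in which all variables satisfy $-\log P(|x_i|>t)\asymp w(t)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem~\ref{th:tail}. Assume (i), and put $t_n=t_0\lambda^n$ with $t_0$ large. Then $2\leq w(t_{n+1})/w(t_n)\leq L$. Let $W$ be the even function that agrees with $w$ at the points $t_n$, is a multiple of a power of $t$ on each $[t_n,t_{n+1}]$, and is proportional to $t$ on $[0,t_0]$. It satisfies \eqref{eq:scale}, and $W\asymp w$. The density proportional to $e^{-W}$ is $W$-regular. Apply Theorem~\ref{th:subsets} to the family of all pairs, with small nonzero coefficients.
\end{proof}

\subsection{Merging the orders of all subsets}

For larger subsets, it is not enough that each variable has a heavy tail. To see this, apply Theorem~\ref{th:subsets} to three ordered triples $(v_k,k,k+1)$, with $k$ modulo $3$ and distinct further variables $v_1,v_2,v_3$. Choose nonzero total effects, and let those of $v_k$ on $k$ and on $k+1$ all equal the same number $a$. Now take an independent heavy-tailed variable $\zeta$. Add $\zeta$ to each $x_{v_k}$, and add $a\zeta$ to each of $x_1,x_2,x_3$. This changes only the first noise of each local model, so the cycle remains.

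We therefore require heavy tails in every direction. They force all independence relations between linear functions of $\bx$ to be compatible with a single model of independent sources.

\begin{theorem}
\label{th:heavy}
Suppose that, for some $a>0$,
\begin{equation}
\label{eq:heavy}
\E|\bx|^a<\infty\qquad\text{and}\qquad\E|v^\top\bx|^{2a}=\infty\quad\text{for all }v\neq0 .
\end{equation}
Then there is a basis $z^1,\ldots,z^p$ of $\R^p$ with the following property. Whenever $U$ and $U'$ are matrices such that $U\bx$ and $U'\bx$ are independent, each $z^l$ satisfies $Uz^l=0$ or $U'z^l=0$. Consequently, all these independence relations also hold for $\sum_lz^ls_l$, for any independent sources $s_l$.
\end{theorem}
\begin{proof}
Consider all pairs $(u,u')$ for which $u^\top\bx$ and $u'^\top\bx$ are independent. The quadratic forms $(u^\top z)(u'^\top z)$ span a finite-dimensional space. Choose pairs $(u_k,u_k')$, $k=1,\ldots,n$, whose forms span it, and let $\mathcal{Z}$ be their common zero set. Then all the forms vanish on $\mathcal{Z}$. Applying this to the rows of $U$ and $U'$ shows that each $z\in\mathcal{Z}$ has $Uz=0$ or $U'z=0$. It remains to prove that $\mathcal{Z}$ spans $\R^p$.

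Let $v$ be orthogonal to $\mathcal{Z}$. Select one vector from each of the $n$ pairs. The orthogonal complement of the selected vectors lies in $\mathcal{Z}$, so $v$ is a linear combination of them. There are finitely many selections. For a given $z$, select from each pair the vector whose inner product with $z$ has the smaller modulus. This gives
\[
|v^\top z|\leq C\max_k\min\{|u_k^\top z|,|u_k'^\top z|\}\qquad(z\in\R^p).
\]
By independence, $\E|v^\top\bx|^{2a}\leq C\sum_k\E|u_k^\top\bx|^a\,\E|u_k'^\top\bx|^a<\infty$. Hence $v=0$.
\end{proof}

For example, \eqref{eq:heavy} holds if $\bx$ has finite variances and an infinite fourth moment in every direction. The model of independent sources may have more independence relations than $\bx$, and it need not have the law of $\bx$.

\begin{corollary}
\label{co:merge}
Under \eqref{eq:heavy}, the following hold.
\begin{enumerate}
\item[(i)] One ordering of $V$ places $i$ before $j$ whenever $i$ is a proper ancestor of $j$ in a faithful marginal LiNGAM on some subset.
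\item[(ii)] The product of the coefficients along a directed path of arrows depends only on its endpoints.
\item[(iii)] Every loop, with sets of any sizes, has gain $\Gamma=0$.
\end{enumerate}
Statement {\em (iii)} also holds for every bounded $\bx$.
\end{corollary}
\begin{proof}
Put $N(i)=\{l:z^l_i\neq0\}$. The noises of a marginal LiNGAM on $T$ are independent, so each $(I-B)z^l_T$ has at most one nonzero entry. Thus $z^l_T$ is a multiple of a column of $A$. Every column occurs with a nonzero multiple, because the vectors $z^l_T$ span $\R^T$. If $i$ is a proper ancestor of $j$, faithfulness gives $N(i)\subseteq N(j)$, and column $j$ shows that the inclusion is strict. Sorting by the size of $N(i)$ proves (i).

For a path from $i$ to $j$, choose $l\in N(i)$. Each arrow multiplies the entry of $z^l$ by its coefficient. So the product is $z^l_j/z^l_i$, which proves (ii).

For (iii), let $z$ be one of the basis vectors. If all $z_{S_k}$ were nonzero, we would have $\Gamma z_{S_1}=z_{S_1}\neq0$, contrary to Lemma~\ref{le:loop}. Following the loop up to the first $k$ with $z_{S_k}=0$ gives $\Gamma z_{S_1}=0$. These vectors $z_{S_1}$ span $\R^{S_1}$, so $\Gamma=0$.

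If $\bx$ is bounded, let $s\to\infty$ in \eqref{eq:growth}. This gives $u^\top\Gamma_1\bar e_1=0$ almost surely, for every $u$. Since $e_1$ is full, $\Gamma_1=0$, and hence $\Gamma=\Gamma_1B_1=0$.
\end{proof}

With no condition on the tails, a cycle always has a witness among three variables. The proof reads ancestors from the supports of the sources, as in \cite{SGKZ20}.

\begin{proposition}
\label{pr:triples}
Let $p\geq3$. Suppose that every three variables are distributed as a linear mixture of finitely many independent non-Gaussian sources, where the sources may depend on the triple. Then conclusion {\em (i)} of Corollary~\ref{co:merge} holds.
\end{proposition}
\begin{proof}
Write $i\preceq j$ if, in a representation of $(x_i,x_j)$ as such a mixture, every source that enters $x_i$ also enters $x_j$. By (F3), this does not depend on the representation. The representations of the triples show that $\preceq$ is transitive. Let $i$ be a proper ancestor of $j$ in a faithful marginal LiNGAM. Rows $i$ and $j$ of $A$ show that $i\preceq j$ and $j\not\preceq i$. Hence any ordering that extends the strict part of $\preceq$ will do.
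\end{proof}

By Theorem~\ref{th:corr}, ``three'' cannot be replaced by ``two''. The proof also shows that the law of a pair determines its ancestral relation in every faithful marginal LiNGAM that contains it. So the restriction on overlaps in Theorem~\ref{th:subsets} cannot simply be dropped.

\section{Application to the approximate approach for large graphs}
\label{se:apply}

The L-GroupLiNGAM algorithm of \cite{KBSW10} covers $V$ by small subsets and merges their orders. It rests on Proposition~6 of that paper, according to which an order found on a subset also holds when all variables are observed. No method that orders pairs correctly can have this property for all distributions. The obstruction has the form of Arrow's impossibility theorem \cite{Arr51}.

\begin{corollary}
\label{co:arrow}
Consider a rule that assigns a strict partial order of the variables to every law of two or three variables with a positive density and sub-Gaussian tails. It cannot satisfy both of the following.
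\begin{enumerate}
\item[(a)] In a bivariate LiNGAM with nonzero coefficient, the cause precedes the effect.
\item[(b)] If $i$ precedes $j$ for the law of $(x_i,x_j)$, then it still does when a third variable is observed.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply the rule to the vector of Theorem~\ref{th:corr} with $1\to2\to3\to1$.
\end{proof}

These examples lie inside the GroupLiNGAM model. Since dependence within a block is unrestricted there, any of our vectors can serve as the first block. In Theorem~\ref{th:corr} we may also choose $\Sigma$ with no vanishing partial correlation. Thus Proposition~6 of \cite{KBSW10} needs a further assumption, and passing to a finer order does not repair it.

The problem is not confined to pairs. Take a covering whose subsets pairwise share at most one variable, and prescribe any order on each subset. Apply Theorem~\ref{th:subsets} with all total effects along these orders nonzero. By (F2), the sets $S$ with $S\Rightarrow T\setminus S$ are exactly the proper initial segments of $T$. So, with exact tests, every subset returns its prescribed order.

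A cycle in the merged output can therefore persist at any sample size. Deleting a few arrows need not remove the conflict either. There are tournaments in which every ordering agrees with at most a fraction $1/2+O(\sqrt{(\log p)/p})$ of the arrows \cite{EM65}, and Theorem~\ref{th:corr} realizes them.

Sect.~\ref{se:exclude} tells when the usual reading of a cycle is justified. If a cycle of estimated arrows passes through a variable whose tail is not Weibull-like, then at least one of its arrows is absent from the population. Under \eqref{eq:heavy}, or under the assumption of Proposition~\ref{pr:triples}, the same holds for the ancestral relations of faithful LiNGAMs on subsets of any size.

\section{Conclusions}
\label{se:conclusion}

Exact and identifiable LiNGAM directions need not be acyclic. On pairs they can form any tournament, together with any nonsingular correlation matrix without zero entries. The tails that permit a cycle of such directions are exactly the Weibull-like ones, up to constant factors in the exponent. Under the heavy-tail condition \eqref{eq:heavy}, the faithful LiNGAMs on all subsets fit one order without a model of the whole system.

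Our cycles are constructed, and we make no claim about how often they arise in data. Corollary~\ref{co:iff} characterizes tails and not laws, since \eqref{eq:loop} also forces a variable on a cycle to be distributed as a multiple of itself plus independent noise. Describing the laws that occur remains open. We also do not know whether the factor $2$ in \eqref{eq:heavy} can be increased, or whether faithful LiNGAMs on triples of bounded variables can form a cycle.

\end{document}
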